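\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Exact convergence rates for the $M$-tensor equation]{Exact convergence rates of splitting iterations for the maximal nonnegative solution of the $M$-tensor equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass{Primary 65H10; Secondary 15A69, 65F10}

\keywords{$M$-tensor; Maximal nonnegative solution; Tensor splitting; Convergence factor; Sublinear convergence.}

\begin{abstract}
We study the equation $\A x^{m-1}=b$, where $\A$ is a nonsingular $M$-tensor of order $m\ge 3$ and dimension $n\ge 2$, and $b$ is any real vector for which a nonnegative solution exists. Guo showed that a family of splitting iterations, started from a suitable positive vector, decreases to the maximal nonnegative solution, and he gave sufficient conditions for linear convergence. We determine the convergence rate of these iterations without those conditions. Each element of the $k$th error either tends to zero (at least) R-linearly or is asymptotic to a positive constant times a negative rational power of $k$. The power depends on neither the splitting nor the starting vector. In the linear case we find the exact convergence factor when the starting vector is strictly larger than the solution. We obtain a necessary and sufficient condition for linear convergence, which always holds when $b\ge 0$. If the solution is positive and the Jacobian there is singular with index $\nu$, the error has exact order $k^{-1/2^{\nu-1}}$. In all cases the error is $O(k^{-1/(m-1)^{n-2}})$, and this order is attained for every $m\ge3$ and $n\ge2$.
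\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

Let $m\ge 3$ and $n\ge 2$, and put $[n]=\{1,\ldots,n\}$. This paper is about the tensor equation
\begin{equation}\label{Teq}
\A x^{m-1}=b,
\end{equation}
in which $\A=(a_{i_1\ldots i_m})$ is a real tensor of order $m$ and dimension $n$, $b\in\R^n$, and
$$
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\quad i\in[n].
$$
Inequalities between vectors, including strict ones, are elementwise. We write $\R^n_+$ for the set of nonnegative vectors, $x^{[s]}$ for the elementwise $s$th power of $x$, $\epsilon_j$ for the $j$th unit vector, and $\one$ for a vector of ones. For $C\subseteq[n]$, the corresponding subvector of $x$ is $x_C$, and the corresponding principal submatrix of a matrix $P$ is $P_C$. The $i$th element of a term $x_k$ of a sequence is written $(x_k)_i$. Linear convergence of $x_k$ to $x_*$ means that $\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}<1$.

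\begin{definition}
A tensor is a $Z$-tensor if it has no positive element off the diagonal. A $Z$-tensor $\A$ is a nonsingular $M$-tensor if $\A x^{m-1}>0$ for some $x>0$.
\end{definition}

By \cite{DQW13}, this agrees with the usual definition through the spectral radius. Let $\A$ be a nonsingular $M$-tensor. For $b>0$, equation \eqref{Teq} has exactly one positive solution \cite{DW16}. For other $b$ it may have many nonnegative solutions or none. If it has any, then one of them is maximal \cite{LGW20}. To compute that solution, Guo \cite{G22} takes a splitting
\begin{equation}\label{split}
\A x^{m-1}=Px^{[m-1]}-{\mathcal L}x^{m-1},
\end{equation}
where $P=(p_{ij})$ is a nonsingular $M$-matrix and ${\mathcal L}$ is a nonnegative tensor, and uses the iteration
\begin{equation}\label{iter}
Px_{k+1}^{[m-1]}={\mathcal L}x_k^{m-1}+b.
\end{equation}
The Jacobi iteration is the case $P={\rm diag}(a_{1\ldots1},\ldots,a_{n\ldots n})$. We start from the following result. Theorem numbers in \cite{G22} are those of the arXiv version.

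\begin{thm}[{\cite[Theorems 5 and 12]{G22}}]\label{thmG}
Let $\A$ be a nonsingular $M$-tensor with a splitting \eqref{split}, and let $b\in\R^n$ be such that ${\mathcal S}_l=\{x\in\R^n_+ \mid \A x^{m-1}\le b\}$ is nonempty. Let $x_0>0$ satisfy $\A x_0^{m-1}>0$ and $\A x_0^{m-1}\ge b$. Then ${\mathcal S}_l$ has a greatest element $x_*$, this element solves \eqref{Teq}, and \eqref{iter} defines a nonnegative sequence that decreases to $x_*$.
\end{thm}

The rate results known to us are sufficient conditions for linear convergence. Splitting iterations are analyzed for $b>0$ in \cite{DW16,LLV18}, and for $M^{-1}b>0$, where $M=(a_{ij\ldots j})$, in \cite{LGW20}. Theorems 14 and 15 of \cite{G22} treat the sequence in Theorem \ref{thmG}. They require one of four conditions on $\A$, $b$ and $P$. They also require $x_*$ to be positive, apart from elements that the iteration sets to zero in finitely many steps when $b\ge0$. Their proofs use the derivative of the iteration map at $x_*$, which need not exist when $x_*$ has zero elements. The rate theorems of nonlinear Perron--Frobenius theory (see \cite{L22}) do not settle the question, since they concern subhomogeneous maps and fixed points in the interior of the cone. The Newton-type methods in \cite{BHLZ21,LXG21} find a nonnegative solution, but not necessarily $x_*$.

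Linear convergence can in fact fail.

\begin{example}\label{ex1}
With unknown $x=[\xi_1,\xi_2]^T$, consider
$$
\xi_1^2-3\xi_2^2=-2,\qquad 2\xi_2^2-\xi_1\xi_2=1.
$$
For $x_0=[7,4]^T$ we have $\A x_0^2=[1,4]^T$, so Theorem \ref{thmG} applies. Eliminating $\xi_1$ gives $(\xi_2^2-1)^2=0$, and hence $x_*=[1,1]^T$. We show in Example \ref{ex2} that the Jacobi iterates satisfy $k(x_k-x_*)\to[21/2,\,7/2]^T$. Conditions (2) and (4) of \cite[Theorem 14]{G22} both hold here. Thus these two conditions do not suffice when $b$ has negative elements; the argument given for them uses $b\ge 0$.
\end{example}

We determine the rate of \eqref{iter} in the whole setting of Theorem \ref{thmG}. We divide $[n]$ into classes, some of which are called critical, in a way that depends only on $\A$ and $b$. Convergence is linear exactly when no class is critical, and this is always so for $b\ge0$. In general, each element of the error either converges linearly or is asymptotic to a multiple of a rational power of $k$. We find all these powers (Theorem \ref{thmslow}) and, when $x_0>x_*$, all the linear convergence factors (Theorem \ref{thmfast}). The slowest possible order is $k^{-1/(m-1)^{n-2}}$ (Corollary \ref{corworst}).

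Several ideas come from earlier work. Exponents of the form $1/2^{\nu-1}$, produced by a chain of $\nu$ critical classes, are known for the survival probabilities of decomposable branching processes \cite{FN76,O75}. Our result for $x_*>0$ (Corollary \ref{corpos}) is an analogue of those results. When $x_*$ has zero elements, fractional powers enter the error recursion, different classes can depend on each other, and other exponents occur. Our classes adapt the partition of a nonnegative tensor into weakly irreducible parts \cite{HHQ14}, and the weights in Lemma \ref{lemorder} are of a kind used for Markov decision problems \cite{T90}.

Section \ref{sec2} describes the equation near $x_*$ and defines the classes and the exponents. Section \ref{sec3} contains the rate theorems, their consequences and some examples. Section \ref{sec4} concludes the paper.

\section{Structure of the equation near the maximal nonnegative solution}
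\label{sec2}

From now on the assumptions of Theorem \ref{thmG} are in force. Put
$$
d=m-1\ge2,\qquad y=x_*^{[d]},\qquad Z=\{i\mid y_i=0\}.
$$
For $\alpha,u\in\R^n_+$, let $u^\alpha=\prod_j u_j^{\alpha_j}$ (with $0^0=1$), $|\alpha|=\sum_j\alpha_j$ and $\supp\alpha=\{j\mid\alpha_j>0\}$. A vector indexed by a subset of $[n]$ is extended by zeros when a vector in $\R^n$ is needed.

In the variable $z=x^{[d]}$ we have, for $x\ge0$,
$$
(\A x^{d})_i=a_iz_i-\sum_{\alpha\in\Gamma_i}\omega_{i\alpha}z^\alpha .
$$
Here $a_i=a_{i\ldots i}>0$, $\omega_{i\alpha}>0$, and $\Gamma_i$ is a finite set of nonnegative vectors $\alpha\ne\epsilon_i$ with $|\alpha|=1$ and $d\alpha$ integral. For $u\ge0$, define $R(u)=b-\A\big((y+u)^{[1/d]}\big)^{d}$, that is,
$$
R_i(u)=\sum_{\alpha\in\Gamma_i}\omega_{i\alpha}\big((y+u)^\alpha-y^\alpha\big)-a_iu_i .
$$
We have $R_i(u)\ge0$ whenever $u_i=0$. Since $x_*$ is the greatest element of ${\mathcal S}_l$,
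\begin{equation}\label{maxp}
\text{if $u\ge0$ and $R_i(u)\ge0$ for all $i\in\supp u$, then $u=0$.}
\end{equation}

Call $\alpha\in\Gamma_i$ \emph{regular} if $\supp\alpha\cap Z=\emptyset$. The leading part of $(y+u)^\alpha-y^\alpha$ is then $\sum_{j\in\supp\alpha}\alpha_jy^\alpha u_j/y_j$. If $\alpha$ is not regular, write $\alpha=\alpha'+\alpha''$, with $\alpha'$ supported in $Z$ and $\alpha''$ supported outside $Z$. Then $(y+u)^\alpha-y^\alpha=(y+u)^{\alpha''}u^{\alpha'}$, and its leading part is $y^{\alpha''}u^{\alpha'}$. Multiplying the leading parts by $\omega_{i\alpha}$ and collecting equal monomials, we get
$$
T_i(u)=\sum_{\beta\in E_i}t_{i\beta}u^\beta,\qquad t_{i\beta}>0,
$$
and, as $u\to0$ in $\R^n_+$,
\begin{equation}\label{lead}
R_i(u)=\big(1+O(\|u\|)\big)T_i(u)-a_iu_i .
\end{equation}
Each $\beta\in E_i$ has $0<|\beta|\le1$ and $d\beta$ integral. It is either supported in $Z$ or equal to $\epsilon_j$ for some $j\notin Z$. We put $t_{i\beta}=0$ for $\beta\notin E_i$.

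\begin{definition}
The graph of a nonempty set $C\subseteq[n]$ has vertex set $C$, and has an arc $i\to j$ if $j\in\supp\beta\subseteq C$ for some $\beta\in E_i$. The set $C$ is \emph{connected} if its graph is strongly connected; every singleton is connected. A maximal connected set is a \emph{class}. An \emph{exit} of a class $C$ is a pair $(i,\beta)$ with $i\in C$, $\beta\in E_i$ and $\supp\beta\not\subseteq C$. We call $i$ the row of the exit and $\supp\beta$ its support.
\end{definition}

Two connected sets that intersect have a connected union, so the classes partition $[n]$. For the vectors $\tau$, $\lambda$, $r$ and $s$ introduced below, which are constant on each class, a subscript $C$ denotes the common value on $C$.

\begin{lem}\label{lemorder}
The classes can be numbered $C_1,C_2,\ldots$ so that the support of every exit of $C_p$ meets $C_1\cup\cdots\cup C_{p-1}$. If $\tau_i=1-d^{-p}$ for $i\in C_p$, then $\beta^T\tau<\tau_i$ for every exit $(i,\beta)$.
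\end{lem}

\begin{proof}
Suppose $C_1,\ldots,C_{p-1}$ have been chosen, and let $V\ne\emptyset$ be the union of the other classes. Assume that each class in $V$ has an exit supported in $V$. Choose one such exit for each class $C\subseteq V$, and draw an arc from $C$ to every other class that its support meets. Every class has an outgoing arc, so a strong component that no arc leaves contains at least two classes. The union of these classes contains the supports of their chosen exits and is therefore connected. This contradicts the maximality of classes. Hence some class in $V$ has no exit supported in $V$, and we take it as $C_p$.

An exit $(i,\beta)$ of $C_p$ has $\beta_j\ge1/d$ for some $j$ with $\tau_j\le1-d^{1-p}$. Since $|\beta|\le1$, $\tau<\one$ and $d\ge 2$,
\begin{equation}\label{weights}
\beta^T\tau<\frac1d(1-d^{1-p})+1-\frac1d=1-d^{-p}.
\end{equation}
\end{proof}

The words ``first'' and ``earlier'' will refer to this numbering. For a class $C$ and $i\in C$, define
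$$
F_C(w)_i=a_iw_i-T_i(w)\quad(w\in\R^C_+),\qquad
X_C(u)_i=\sum_{\beta:\ (i,\beta)\text{ is an exit}}t_{i\beta}u^\beta\quad(u\in\R^n_+).
$$
Only the exponents supported in $C$ contribute to $F_C$. We also need the quadratic forms
$$
q_C(w)_i=\frac12\sum_{\alpha\in\Gamma_i\text{ regular}}\omega_{i\alpha}y^\alpha
\bigg(\sum_{j}\alpha_j\Big(\frac{w_j}{y_j}\Big)^2-\Big(\sum_{j}\alpha_j\frac{w_j}{y_j}\Big)^2\bigg),
$$
where $j$ runs through $\supp\alpha$. The expression in the large parentheses is a variance. It is nonnegative, and it is zero exactly when $w_j/y_j$ is constant on $\supp\alpha$.

\begin{lem}\label{lemexp}
Let $C$ be a class. If $i\in C$, $\beta\in E_i$ and $\supp\beta\subseteq C$, then $|\beta|=1$. Thus $F_C$ is homogeneous of degree one. Moreover, as $u\to0$ in $\R^n_+$,
\begin{equation}\label{expan}
R(u)_C=-F_C(u_C)-N_C(u_C)+\big(1+O(\|u\|)\big)X_C(u),
\end{equation}
where the last product is elementwise and $0\le N_C(w)=q_C(w)+O(\|w\|^3)$.
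\end{lem}

\begin{proof}
Suppose that $i_0\in C$, and that $\beta^{(i_0)}\in E_{i_0}$ is supported in $C$ and has $|\beta^{(i_0)}|\le1-1/d$. For $i\in C$, let $\delta(i)$ be the length of a shortest path from $i$ to $i_0$ in the graph of $C$, and put $\zeta_i=1-d^{-\delta(i)-1}$. Then $\zeta^T\beta^{(i_0)}<1-1/d=\zeta_{i_0}$. For $i\ne i_0$, choose $\beta^{(i)}\in E_i$ whose support lies in $C$ and contains an index $j$ with $\delta(j)=\delta(i)-1$. As in \eqref{weights}, $\zeta^T\beta^{(i)}<\zeta_i$. Let $u_i=\eta^{\zeta_i}$ on $C$ and $u_i=0$ elsewhere. By \eqref{lead}, $R(u)_C>0$ for small $\eta>0$. This contradicts \eqref{maxp} and proves the first assertion.

Now let $i\in C$ and $\alpha\in\Gamma_i$, and suppose first that $\alpha$ is not regular. If $\supp\alpha'\subseteq C$, then $\alpha''=0$ by the first assertion. So $(y+u)^\alpha-y^\alpha$ equals its leading part, which is accounted for in $F_C(u_C)$. Otherwise $(i,\alpha')$ is an exit, and the term is accounted for in the last part of \eqref{expan}.

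For regular $\alpha$, split the term as
$$
\big((y+u)^\alpha-(y+u_C)^\alpha\big)+\big((y+u_C)^\alpha-y^\alpha\big).
$$
By the mean value theorem, the first difference is $1+O(\|u\|)$ times the sum of $\alpha_jy^\alpha u_j/y_j$ over $j\in\supp\alpha\setminus C$, and these monomials belong to exits. The second difference is its linear part minus a remainder, which is nonnegative because $z^\alpha$ is concave. Let $N_C(u_C)_i$ be the sum of these remainders with weights $\omega_{i\alpha}$. Taylor's formula shows that its quadratic part is $q_C(u_C)_i$.
\end{proof}

We use the Perron--Frobenius theorem in the following form.

\begin{lem}\label{lemPF}
Let $f:\R^C_+\to\R^C$ be given by finite sums $f_i(w)=\sum_\beta f_{i\beta}w^\beta$, where $\beta\ge0$, $|\beta|=1$, $d\beta$ is integral, and $f_{i\beta}\ge0$ for $\beta\ne\epsilon_i$. Suppose that the arcs $i\to j$ with $j\in\supp\beta$ and $f_{i\beta}>0$ form a strongly connected graph on $C$.
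\begin{enumerate}
\item There is exactly one $\theta\in\R$ such that $f(v)=\theta v$ for some $v>0$.
\item For each $i_0\in C$ there is $w>0$ such that $f_i(w)>0$ for all $i\ne i_0$.
\end{enumerate}
\end{lem}

\begin{proof}
For large $K$, the map $x\mapsto f(x^{[d]})+Kx^{[d]}$ is given by a weakly irreducible nonnegative tensor. Such a tensor has a positive eigenvector, which is unique up to scaling \cite[Theorem 4.1]{FGH13}. This proves (1). For (2), add a multiple of $w_{i_0}$ to $f_{i_0}$ so that the coefficient of $w_{i_0}$ becomes positive, and apply (1). Row $i_0$ shows that the new eigenvalue is positive, and the other rows have not been changed.
\end{proof}

We also use two facts about an irreducible $Z$-matrix $J$ (possibly of order one) such that $Jv\ge0$ for some $v>0$; see \cite{BP94}. If $Jv\ne0$, then $J$ is nonsingular. If $Jv=0$, then $v$ spans the kernel of $J$, and $J$ has a positive left null vector.

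Lemma \ref{lemPF} applies to $-F_C$. For each class we therefore fix $v_C>0$ and $\mu_C$ with
$$
F_C(v_C)=\mu_Cv_C .
$$
By \eqref{expan}, $R(\eta v_C)_C=-\eta\mu_Cv_C+O(\eta^2)$ as $\eta\to0^+$. Hence $\mu_C\ge0$ by \eqref{maxp}.

\begin{definition}
A class $C$ is \emph{critical} if $\mu_C=0$.
\end{definition}

For $w>0$, the derivative $F_C'(w)$ is an irreducible $Z$-matrix, and $F_C'(w)w=F_C(w)$ by homogeneity. For a critical class, put $J_C=F_C'(v_C)$. Then $J_Cv_C=0$, so there is $\ell_C>0$ with $\ell_C^TJ_C=0$ and $\ell_C^T\one=1$. The range of $J_C$ is the orthogonal complement of $\ell_C$. Let $\kappa_C=\ell_C^Tq_C(v_C)$.

\begin{lem}\label{lemcrit}
Let $C$ be a critical class.
\begin{enumerate}
\item $\kappa_C>0$.
\item For some $i\in C$ there is a regular $\alpha\in\Gamma_i$ whose support meets $C$ and has at least two elements. In particular, $C\not\subseteq Z$.
\item $b_i<0$ for some $i\in C$.
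\end{enumerate}
\end{lem}

\begin{proof}
Let $v$ be $v_C$ extended by zeros. Suppose $q_C(v_C)=0$. Then $v_j/y_j$ is constant on the support of each regular $\alpha\in\Gamma_i$, $i\in C$, so $(y+\eta v)^\alpha$ is affine in $\eta\ge0$. Thus $N_C(\eta v_C)=0$ and $R(\eta v)_C=0$, contrary to \eqref{maxp}. Hence $v_j/y_j$ is nonconstant on one of these supports. This gives (1) and (2).

Suppose that $b_C\ge0$. If $i\in C\cap Z$, then $b_i=-\sum_\alpha\omega_{i\alpha}y^\alpha$, so no $\alpha\in\Gamma_i$ is regular and every arc from $i$ ends in $Z$. Since $C$ is connected and $C\not\subseteq Z$, it follows that $C\cap Z=\emptyset$. Therefore $F_C$ is linear, with matrix $J_C$, and
$$
(J_Cy_C)_i=b_i+\sum_{\alpha\in\Gamma_i\text{ regular}}\omega_{i\alpha}y^\alpha\sum_{j\notin C}\alpha_j\ge0,\qquad i\in C.
$$
As $\ell_C^TJ_C=0$, all terms on the right vanish. So $y_C$ is a multiple of $v_C$, and all these regular $\alpha$ are supported in $C$. Then $q_C(v_C)=0$, which contradicts (1).
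\end{proof}

\begin{definition}\label{deffast}
The \emph{fast} classes are obtained by applying the following rule as long as possible, beginning with no fast class. A noncritical class is declared fast if the support of each of its exits meets a class already declared fast. The remaining classes are \emph{slow}, and $S$ is their union.
\end{definition}

Every critical class is slow, and every noncritical slow class has an exit supported in $S$. By Lemma \ref{lemorder}, the first slow class has no exit supported in $S$, so it is critical. In particular, $S=\emptyset$ exactly when no class is critical.

For a slow class $C$ and $\lambda\in\R^S$, let
$$
\sigma_C(\lambda)=\min\{\beta^T\lambda\mid (i,\beta)\text{ is an exit of $C$ supported in $S$}\},
$$
with $\min\emptyset=\infty$. The exponents in our main theorem are given by the next lemma.

\begin{lem}\label{lemlam}
The system
\begin{equation}\label{eqlam}
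\lambda_i=\begin{cases}
\sigma_C(\lambda)&\text{if $C$ is not critical},\\
\min\{1,\sigma_C(\lambda)/2\}&\text{if $C$ is critical},
\end{cases}
\qquad i\in C\subseteq S,
\end{equation}
has a unique solution $\lambda\in\R^S$. Its elements are positive rational numbers.
\end{lem}

\begin{proof}
The right side is finite. By Lemma \ref{lemorder} it is a contraction in the norm $\max_i|\lambda_i|/\tau_i$, and it maps $\R^S_+$ into itself. So there is a unique solution, and it is nonnegative. It is positive by induction along the numbering of the classes. Choosing a term that attains each minimum, we get $\lambda=B\lambda+\delta$, where $\delta\in\{0,1\}^S$ and $B$ is a nonnegative rational matrix with $B\tau_S<\tau_S$. Thus $I-B$ is nonsingular and $\lambda$ is rational.
\end{proof}

\section{Convergence rates of the splitting iterations}
\label{sec3}

Nothing defined in Section \ref{sec2} depends on $P$ or $x_0$. We now turn to iteration \eqref{iter} and measure its error by $e_k=x_k^{[d]}-y$, which decreases to $0$. Results for $e_k$ carry over to $x_k$, because
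\begin{equation}\label{etox}
(x_k-x_*)_i=\frac{1+o(1)}{d\,(x_*)_i^{d-1}}\,(e_k)_i\quad(i\notin Z),\qquad
(x_k-x_*)_i=(e_k)_i^{1/d}\quad(i\in Z).
\end{equation}
The error satisfies $Pe_{k+1}=H(e_k)$, where
$$
H(u)=Pu+R(u)={\mathcal L}\big((y+u)^{[1/d]}\big)^d-{\mathcal L}x_*^d .
$$
The map $H$ is order preserving on $\R^n_+$, vanishes at $0$, and is H\"older continuous on bounded sets. Every principal submatrix of $P$ has a nonnegative inverse. Since $a_{ij\ldots j}\le p_{ij}$ by \eqref{split}, we also have
\begin{equation}\label{Pbound}
p_{ii}\ge a_i,\qquad 0\le-p_{ij}\le t_{i\epsilon_j}\quad(j\ne i).
\end{equation}

We will compare $e_k$ with explicit sequences $U(k)$ that tend to $0$ and are nonnegative for large $k$. The defect of such a sequence is $D(k)=PU(k+1)-H(U(k))$. By \eqref{expan}, for each class $C$,
\begin{equation}\label{defect}
\begin{split}
D(k)_C={}&F_C(U(k)_C)+N_C(U(k)_C)-(1+o(1))X_C(U(k))\\
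&+\big(P(U(k+1)-U(k))\big)_C .
\end{split}
\end{equation}

\begin{lem}\label{lemcomp}
Let $U(k)$ be such a sequence, with all its terms supported in a set $V$. If $(e_0)_V>0$ and $D(k)_V\le0$ for all large $k$, then there is $k_0$ such that $e_k\ge U(k+k_0)$ for all $k\ge0$.
\end{lem}

\begin{proof}
For $i\notin V$ and large $k$ we have $(PU(k+1))_i\le0\le H_i(U(k))$. So we can choose $k_0$ such that $U(k_0)\le e_0$, and $U(k)\ge0$ and $D(k)\le0$ for $k\ge k_0$. The assertion follows by induction, since $P^{-1}H$ is order preserving.
\end{proof}

We begin with the linear convergence factors. For a class $C$, put
$$
h_C(w)=P_Cw-F_C(w),\qquad g_C(w)=P_C^{-1}h_C(w),\qquad
\rho_C=\inf_{w>0}\max_{i\in C}\frac{g_C(w)_i}{w_i}.
$$
By \eqref{Pbound}, all coefficients of $h_C$ are nonnegative. Thus $g_C$ is order preserving and homogeneous of degree one. If $C\cap Z=\emptyset$, it is a nonnegative matrix and $\rho_C$ is its spectral radius. From $g_C(v_C)=v_C-\mu_CP_C^{-1}v_C$ we see that $\rho_C\le1$, and that $\rho_C<1$ if $C$ is not critical.

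Consider the system
\begin{equation}\label{eqr}
r_j=\max\big(\{\rho_C\}\cup\{r^\beta\mid (i,\beta)\text{ is an exit of }C\}\big),\qquad j\in C,
\end{equation}
where $C$ runs through all classes. Its right side is a continuous order-preserving map $\Phi$ of $[0,1]^n$ into itself. The iterates of $\Phi$ starting at $\one$ decrease to a solution $r$, and $\bar r\le r$ for every $\bar r\in[0,1]^n$ with $\bar r\le\Phi(\bar r)$. In particular, $r$ is the greatest solution in $[0,1]^n$.

\begin{thm}\label{thmfast}
Let $m\ge3$ and let the assumptions of Theorem \ref{thmG} hold. Let $r$ be the greatest solution of \eqref{eqr} in $[0,1]^n$. Then $r_i<1$ for $i\notin S$, and
$$
\limsup_{k\to\infty}(e_k)_i^{1/k}\le r_i,\qquad i\in[n].
$$
If in addition $x_0>x_*$, then $\lim_{k\to\infty}(e_k)_i^{1/k}=r_i$ for all $i\in[n]$.
\end{thm}

\begin{proof}
The inequality $r_C<1$ for fast classes follows by induction along the order in which they are declared fast.

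For $j\in C$, let $\bar r_j=\limsup_k\|(e_k)_C\|^{1/k}\le1$. We use the rows in $C$ of $Pe_{k+1}=Pe_k+R(e_k)$. Since $e_{k+1}\le e_k$, $p_{ij}\le0$ for $i\ne j$, and $N_C\ge0$, formula \eqref{expan} gives
$$
P_C(e_{k+1})_C\le h_C((e_k)_C)+2X_C(e_k)
$$
for large $k$. Given $\rho>\rho_C$, choose $w>0$ with $g_C(w)\le\rho w$, and put $\|u\|_w=\max_{i\in C}|u_i|/w_i$. Then
$$
\|(e_{k+1})_C\|_w\le\rho\|(e_k)_C\|_w+O(\|X_C(e_k)\|).
$$
Hence $\bar r_j$ is at most the largest of $\rho$ and the numbers $\bar r^\beta$ for exits $(i,\beta)$ of $C$. Letting $\rho$ decrease to $\rho_C$, we get $\bar r\le\Phi(\bar r)$, so $\bar r\le r$.

Now assume $e_0>0$. A lower bound is needed only on $V=\{i\mid r_i>0\}$, which is a union of classes and which we may assume nonempty. Fix $0<\eta<1$, and put $s_i=r_i\eta^{\tau_i}<1$ and $s_{\min}=\min_{i\in V}s_i$. Let $U(k)_C=s_C^kw_C$ for $C\subseteq V$, with vectors $w_C>0$ to be chosen, and let $U(k)$ vanish outside $V$. For $i\in C\subseteq V$, \eqref{Pbound} gives
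$$
\sum_{j\notin C}p_{ij}\big(U(k+1)-U(k)\big)_j\le(1-s_{\min})X_C(U(k))_i .
$$
With $f(w)=h_C(w)-s_CP_Cw$, it follows from \eqref{defect} that, for large $k$,
\begin{equation}\label{geodef}
D(k)_C\le-s_C^k\big(f(w_C)+o(1)\big)-\frac{s_{\min}}2X_C(U(k)).
\end{equation}
For $j\ne i$ in $C$, the coefficient of $w_j$ in $f_i$ is $t_{i\epsilon_j}+(1-s_C)p_{ij}\ge s_Ct_{i\epsilon_j}$, and the nonlinear terms of $f$ are those of $-F_C$. So Lemma \ref{lemPF} applies to $f$.

If $r_C=\rho_C$, take $w_C>0$ with $f(w_C)=\theta w_C$. Were $\theta\le0$, we would have $g_C(w_C)\le s_Cw_C$, which is impossible because $s_C<\rho_C$. So $f(w_C)>0$.

Otherwise $r_C=r^\beta$ for an exit $(i_0,\beta)$ of $C$. This exit is supported in $V$, and $s^\beta=r_C\eta^{\beta^T\tau}>s_C$ by Lemma \ref{lemorder}. Take $w_C>0$ with $f_i(w_C)>0$ for $i\ne i_0$. In row $i_0$ of \eqref{geodef} the last term dominates, since $X_C(U(k))_{i_0}$ is at least a positive multiple of $(s^\beta)^k$.

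In both cases $D(k)_C<0$ for large $k$. Lemma \ref{lemcomp} gives $\liminf_k(e_k)_i^{1/k}\ge s_i$ for $i\in V$, and we let $\eta\to1$.
\end{proof}

The condition $x_0>x_*$ can always be met by multiplying an admissible $x_0$ by a number larger than one. We now come to the main theorem, which deals with the slow classes and does not need this condition.

\begin{thm}\label{thmslow}
Let $m\ge3$ and let the assumptions of Theorem \ref{thmG} hold. Suppose $S\ne\emptyset$, and let $\lambda$ be the solution of \eqref{eqlam}, which is independent of the splitting and of $x_0$. Then there is a positive vector $c\in\R^S$, independent of $x_0$, such that
$$
\lim_{k\to\infty}k^{\lambda_i}(e_k)_i=c_i,\qquad i\in S.
$$
\end{thm}

\begin{proof}
We first construct $c$. We then enclose the error between two sequences whose leading coefficients are arbitrarily close to $c$.

\emph{Step 1: the equations for $c$.}
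For a slow class $C$, let $\Lambda_C=2\lambda_C$ if $C$ is critical and $\Lambda_C=\lambda_C$ otherwise. By \eqref{eqlam}, every exit $(i,\beta)$ of $C$ supported in $S$ has $\beta^T\lambda\ge\Lambda_C$. Call it \emph{active} if equality holds, and let $Y_C$ be the part of $X_C$ that comes from active exits. A slow class has an active exit, except possibly when it is critical and $\lambda_C=1$.

For critical $C$, put $\pi_C=P_Cv_C$ if $\lambda_C=1$, and $\pi_C=0$ otherwise. The vector $P_Cv_C=h_C(v_C)$ is nonnegative and nonzero, so $\ell_C^T\pi_C>0$ when $\lambda_C=1$.

Let ${\mathcal K}$ consist of the positive vectors $c\in\R^S$ such that, for each critical $C$, $c_C=\gamma_Cv_C$ with a scalar $\gamma_C$. For $c\in{\mathcal K}$ define
\begin{equation}\label{eqG}
G_C(c)=\begin{cases}
F_C(c_C)-Y_C(c)&\text{if $C$ is slow and not critical},\\
\kappa_C\gamma_C^2-\gamma_C\ell_C^T\pi_C-\ell_C^TY_C(c)&\text{if $C$ is critical}.
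\end{cases}
\end{equation}
This is a vector in the first case and a scalar in the second. Let $G(c)$ be the list of all these elements. We show that $G$ has a zero in ${\mathcal K}$.

Put $\overline c_C=K^{\tau_C}v_C$. As $K\to\infty$ we have $Y_C(\overline c)=o(K^{\tau_C})$ by Lemma \ref{lemorder}. Since $\mu_C>0$ for noncritical $C$ and $\kappa_C>0$ for critical $C$, it follows that $G(\overline c)>0$ for large $K$.

Next put $\underline c_C=K^{-\tau_C}w_C$. For critical $C$ take $w_C=v_C$. The positive term of $G_C(\underline c)$ is then $\kappa_CK^{-2\tau_C}$, while the subtracted terms add up to at least a positive multiple of $K^{-\tau_C}$. For noncritical $C$, choose an active exit $(i_0,\beta)$, and use Lemma \ref{lemPF}(2) to get $w_C>0$ with $F_C(w_C)_i<0$ for $i\ne i_0$. In row $i_0$ we have $F_C(\underline c_C)_{i_0}=O(K^{-\tau_C})$, while $Y_C(\underline c)_{i_0}$ is at least a positive multiple of $K^{-\beta^T\tau}$. Thus $G(\underline c)<0$ and $\underline c\le\overline c$ for large $K$.

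Define $\Psi(c)_i=c_i-G_C(c)_i/a_i$ for $i$ in a noncritical slow class $C$, and $\Psi(c)_C=(\gamma_C^2-G_C(c)/\kappa_C)^{1/2}v_C$ for critical $C$. After cancellation, all coefficients in these formulas are nonnegative, so $\Psi$ is continuous and order preserving. Also $\Psi(\underline c)\ge\underline c$ and $\Psi(\overline c)\le\overline c$. The iterates of $\Psi$ starting at $\underline c$ therefore increase to a vector $c\in{\mathcal K}$ with $G(c)=0$. We fix this $c$, which does not depend on $x_0$.

\emph{Step 2: there are $c^+,c^-\in{\mathcal K}$, arbitrarily close to $c$, with $G(c^-)<0<G(c^+)$.}
It suffices to find a direction in the linear span of ${\mathcal K}$ along which every element of $G$ has a positive derivative at $c$. First take the direction $\zeta$ with $\zeta_i=\tau_ic_i$. For a row $i$ of a noncritical slow class $C$, homogeneity and $G(c)=0$ show that the derivative is
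$$
\sum_{\beta:\ (i,\beta)\text{ active}}(\tau_C-\beta^T\tau)\,t_{i\beta}c^\beta .
$$
This is positive if row $i$ has an active exit, and zero otherwise. For critical $C$, the derivative is at least
$$
2\tau_C\kappa_C\gamma_C^2-\tau_C\big(\gamma_C\ell_C^T\pi_C+\ell_C^TY_C(c)\big)=\tau_C\kappa_C\gamma_C^2>0 .
$$
For noncritical slow $C$, the irreducible $Z$-matrix $F_C'(c_C)$ is nonsingular, because $F_C'(c_C)c_C=Y_C(c)$ is nonnegative and nonzero. Put $\hat\zeta_C=F_C'(c_C)^{-1}\one$ for these classes and $\hat\zeta_C=0$ for critical ones. In a row of a noncritical class that has no active exit, the derivative along $\hat\zeta$ is $1$. So $\zeta+\eta\hat\zeta$ is a suitable direction for small $\eta>0$.

\emph{Step 3: the comparison sequences.}
Let $\hat c$ be $c^+$ or $c^-$, and write $\hat c_C=\hat\gamma_Cv_C$ for critical $C$. For each critical $C$, choose $z_C\in\R^C$ with
\begin{equation}\label{corrector}
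J_Cz_C+\hat\gamma_C^2q_C(v_C)-\hat\gamma_C\pi_C-Y_C(\hat c)=G_C(\hat c)\one .
\end{equation}
This is possible because the two sides have the same inner product with $\ell_C$. For noncritical $C$, put $z_C=0$. Define
$$
U(k)_C=k^{-\lambda_C}\hat c_C+k^{-2\lambda_C}z_C\quad(C\subseteq S),
$$
and let $U(k)$ vanish outside $S$. Then $U(k)_S>0$ for large $k$. We evaluate the terms of \eqref{defect} for a slow class $C$.

Exits that are not supported in $S$ contribute nothing, so
$$
X_C(U(k))=k^{-\Lambda_C}\big(Y_C(\hat c)+o(1)\big).
$$
If $C$ is not critical, then
$$
(F_C+N_C)(U(k)_C)=k^{-\Lambda_C}\big(F_C(\hat c_C)+o(1)\big).
$$
If $C$ is critical, then $F_C(\hat c_C)=0$ and $F_C'(\hat c_C)=J_C$. By homogeneity, $F_C(U(k)_C)=k^{-\lambda_C}F_C(\hat c_C+k^{-\lambda_C}z_C)$, and $F_C$ is smooth near $\hat c_C>0$. Hence
$$
(F_C+N_C)(U(k)_C)=k^{-\Lambda_C}\big(J_Cz_C+\hat\gamma_C^2q_C(v_C)+o(1)\big).
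$$
Finally, $(U(k+1)-U(k))_j=-\lambda_j\hat c_jk^{-\lambda_j-1}(1+o(1))$ for $j\in S$. If $i\in C$, $j\in S\setminus C$ and $p_{ij}\ne0$, then $(i,\epsilon_j)$ is an exit by \eqref{Pbound}. So $\lambda_j\ge\Lambda_C$, and this $j$ contributes $o(k^{-\Lambda_C})$ to the last term of \eqref{defect}. The indices $j\in C$ also contribute $o(k^{-\Lambda_C})$, unless $C$ is critical and $\lambda_C=1$. In that case they contribute $-k^{-2}(\hat\gamma_C\pi_C+o(1))$.

Adding these terms and using \eqref{corrector}, we obtain
\begin{equation}\label{deflim}
\lim_{k\to\infty}k^{\Lambda_C}D(k)_C=
\begin{cases}
G_C(\hat c)&\text{if $C$ is slow and not critical},\\
G_C(\hat c)\one&\text{if $C$ is critical}.
\end{cases}
\end{equation}

\emph{Step 4: the lower bound.}
We claim that $(e_0)_S>0$. Let $W=\{i\mid(e_0)_i=0\}$ and $i\in W$. Then $R_i(e_0)$ is a sum of nonnegative terms, while $R(e_0)=b-\A x_0^d\le0$. Hence $b_i=(\A x_0^d)_i>0$, and $(y+e_0)^\alpha=y^\alpha$ for all $\alpha\in\Gamma_i$. Since $y+e_0>0$, each of these $\alpha$ is supported in $W$, and so is each $\beta\in E_i$. Thus $W$ is a union of classes whose exits are supported in $W$. None of these classes is critical, by Lemma \ref{lemcrit}(3). By induction along the numbering in Lemma \ref{lemorder}, they are all fast. This proves the claim.

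Take $\hat c=c^-$. By \eqref{deflim}, $D(k)_S<0$ for large $k$. Lemma \ref{lemcomp} with $V=S$ gives $\liminf_k k^{\lambda_i}(e_k)_i\ge c^-_i$ for $i\in S$.

\emph{Step 5: the upper bound.}
Let $\tilde e_k$ be $e_k$ with its elements outside $S$ replaced by zeros. By Theorem \ref{thmfast}, $e_k-\tilde e_k$ tends to zero linearly. Since $H$ is H\"older continuous, there are $K>0$ and $0<\theta<1$ such that
$$
P_S(e_{k+1})_S\le H(\tilde e_k)_S+K\theta^k\one,\qquad k\ge0 .
$$
Take $\hat c=c^+$. By \eqref{deflim}, there is $k_0$ such that $U(k)_S>0$ and $D(k)_S\ge K\theta^k\one$ for $k\ge k_0$. Since $e_k\to0$, there is $k_1\ge0$ with $\tilde e_{k_0+k_1}\le U(k_0)$. If $\tilde e_{k+k_1}\le U(k)$ for some $k\ge k_0$, then
$$
P_S(e_{k+k_1+1})_S\le H(U(k))_S+D(k)_S=P_SU(k+1)_S,
$$
and so $\tilde e_{k+k_1+1}\le U(k+1)$. By induction, $\limsup_k k^{\lambda_i}(e_k)_i\le c^+_i$ for $i\in S$.

Letting $c^-$ and $c^+$ tend to $c$ completes the proof.
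\end{proof}

The proof applies to any zero of $G$ in ${\mathcal K}$. That zero is therefore unique, and the equations $G(c)=0$ determine the constants.

\begin{cor}\label{corlin}
Under the assumptions of Theorem \ref{thmG}, $x_k$ converges to $x_*$ linearly if and only if no class is critical. This condition is independent of the splitting and of $x_0$. It holds in each of the following cases:
\begin{enumerate}
\item $b\ge0$;
\item $\A x^{m-1}<b$ for some $x\ge0$.
\end{enumerate}
\end{cor}

\begin{proof}
The equivalence follows from Theorems \ref{thmfast} and \ref{thmslow} and \eqref{etox}. Case (1) follows from Lemma \ref{lemcrit}(3).

In case (2) we have $x\le x_*$. If $x_i=(x_*)_i$, then $(\A x^d)_i\ge(\A x_*^d)_i=b_i$, which is excluded. So $x<x_*$ and $Z=\emptyset$. The map $z\mapsto\A(z^{[1/d]})^d$ is convex. Its derivative $J$ at $y$ is a $Z$-matrix whose diagonal block for a class $C$ is the matrix of $F_C$. For $w=y-x^{[d]}>0$, convexity gives $Jw\ge b-\A x^d>0$, and hence $F_C(w_C)>0$. For a critical class this would contradict $\ell_C^TJ_C=0$.
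\end{proof}

Thus, for $b\ge0$, the four conditions and the positivity assumption in \cite[Theorems 14 and 15]{G22} can all be dropped. Case (2) shows that sublinear convergence can occur only on the boundary of the set of $b$ for which \eqref{Teq} has a nonnegative solution.

Recall that the index of a singular matrix is the size of its largest Jordan block for the eigenvalue zero.

\begin{cor}\label{corpos}
Under the assumptions of Theorem \ref{thmG}, suppose that $x_*>0$, and let $J_*$ be the Jacobian of $x\mapsto\A x^{m-1}$ at $x_*$. If $J_*$ is nonsingular, the convergence is linear. If $J_*$ is singular with index $\nu$, then $k^{1/2^{\nu-1}}\|x_k-x_*\|$ has a finite positive limit.
\end{cor}

\begin{proof}
All exponents $\beta$ are now unit vectors. With $J$ as in the preceding proof, $J_*=J\,{\rm diag}(d\,x_*^{[d-1]})$. Our classes are the strong components of the graph of $J_*$. The corresponding diagonal blocks are $M$-matrices, and they are singular exactly for the critical classes. So $J_*$ is an $M$-matrix, and the first assertion follows from Corollary \ref{corlin}.

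Let $\nu_C$ be the largest number of critical classes met by a path in this graph that starts in $C$. Each exit leads to an earlier class. By induction, using Definition \ref{deffast} and \eqref{eqlam}, $C$ is slow exactly when $\nu_C\ge1$, and then $\lambda_C=2^{1-\nu_C}$. Rothblum's index theorem \cite{R75} states that the index of a singular $M$-matrix is the largest number of singular classes met by a path in its graph. Thus $\nu=\max_C\nu_C$, and we apply Theorems \ref{thmfast} and \ref{thmslow}.
\end{proof}

Zero elements of $x_*$ can make the convergence slower still. The next result gives the sharp bound for each number of zeros.

\begin{cor}\label{corworst}
Let $m\ge3$ and $n\ge2$, and let the assumptions of Theorem \ref{thmG} hold. Let $n_0$ be the number of zero elements of $x_*$. If the convergence is not linear, then $n_0\le n-2$, and $k^{\chi}\|x_k-x_*\|$ has a finite positive limit for a rational number $\chi$ with
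\begin{equation}\label{chib}
\frac{1}{2^{\,n-n_0-2}(m-1)^{n_0}}\le\chi\le1 .
\end{equation}
The lower bound is attained for all $m\ge3$, $n\ge2$ and $0\le n_0\le n-2$. In particular, in all cases
$$
\|x_k-x_*\|=O\big(k^{-1/(m-1)^{n-2}}\big),
$$
and for each $m$ and $n$ there is an equation for which this is the exact order, for every splitting \eqref{split} and every admissible $x_0$.
\end{cor}

\begin{proof}
Suppose $S\ne\emptyset$. Put $\chi_i=\lambda_i$ for $i\in S\setminus Z$ and $\chi_i=\lambda_i/d$ for $i\in S\cap Z$, and let $\chi=\min_i\chi_i$. By Theorems \ref{thmfast} and \ref{thmslow} and \eqref{etox}, $k^\chi(x_k-x_*)$ tends to a nonzero vector.

Let $(i,\beta)$ be an exit supported in $S$. For $j\in\supp\beta$ we have $\beta_j=1$ if $j\notin Z$, and $\beta_j\ge1/d$ if $j\in Z$. In both cases $\beta^T\lambda\ge\chi_j$. The first slow class is critical and has $\lambda_C=1$, so $\chi\le1$. For a later slow class $C$, let $\psi\le1$ be the least $\chi_j$ in the earlier slow classes. Lemma \ref{lemorder} gives $\sigma_C(\lambda)\ge\psi$. Hence $\lambda_C\ge\psi$ if $C$ is not critical, and $\lambda_C\ge\psi/2$ if it is. Passing from $\lambda_C$ to the numbers $\chi_i$, $i\in C$, loses a further factor $d$ only if $C$ meets $Z$. If there are $p$ critical classes, we conclude that $\chi\ge2^{1-p}d^{-n_0}$.

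Each critical class contains an index outside $Z$. For the first critical class $C$, Lemma \ref{lemcrit}(2) gives two different indices $j\in C\setminus Z$ and $j'\notin Z$, with $\epsilon_{j'}\in E_i$ for some $i\in C$. Either $j'\in C$, or $(i,\epsilon_{j'})$ is an exit and $j'$ lies in an earlier class, which is not critical. In both cases $n-n_0\ge p+1$. This proves $n_0\le n-2$ and \eqref{chib}.

For sharpness, let $n_1=n-n_0\ge2$ and consider the following system for $x=[\xi_1,\ldots,\xi_n]^T$:
\begin{align*}
\xi_1^d&=1,\\
\xi_i^d-d\,\xi_i\xi_1^{d-1}-\xi_{i-1}^d&=-d&&(2\le i\le n_1),\\
\xi_{n_1+1}^d-\xi_{n_1}^d&=-1&&(\text{if }n_0\ge1),\\
\xi_i^d-\xi_{i-1}\xi_1^{d-1}&=0&&(n_1+2\le i\le n).
\end{align*}
All left sides are positive if $\xi_1=1$ and $\xi_2,\ldots,\xi_n$ are successively chosen large enough. So the coefficient tensor is a nonsingular $M$-tensor. The only nonnegative root of $\xi^d-d\xi+d-1$ is $1$, so $x_*$ consists of $n_1$ ones followed by $n_0$ zeros. The functions $T_i$ for the four kinds of rows are
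$$
0,\qquad u_i+(d-1)u_1+u_{i-1},\qquad u_{n_1},\qquad u_{i-1}^{1/d}.
$$
The classes are singletons, the critical ones are $\{2\},\ldots,\{n_1\}$, and $S=\{2,\ldots,n\}$. By \eqref{eqlam}, $\lambda_i=2^{2-i}$ for $2\le i\le n_1$, and $\lambda_{n_1+j}=2^{2-n_1}d^{1-j}$ for $1\le j\le n_0$. Thus $\chi=2^{2-n_1}d^{-n_0}$. Since $d\ge2$, the lower bound in \eqref{chib} is smallest for $n_0=n-2$, which gives the last assertion.
\end{proof}

\begin{example}\label{ex2}
In Example \ref{ex1}, the only class is $C=\{1,2\}$, and $F_C(w)=[w_1-3w_2,\ (3w_2-w_1)/2]^T$. The class is critical and $\lambda_C=1$. With $v_C=[3,1]^T$ and $\ell_C=[1/3,2/3]^T$ we find $q_C(v_C)=[0,1/2]^T$ and $\kappa_C=1/3$. For the Jacobi iteration, $P={\rm diag}(1,2)$ and $\ell_C^T\pi_C=7/3$. So $G(c)=0$ gives $\gamma_C=7$. Hence $ke_k\to[21,7]^T$ and $k(x_k-x_*)\to[21/2,\,7/2]^T$.
\end{example}

The exponent need not be a product of powers of $2$ and $m-1$.

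\begin{example}
Let $m=3$ and $n=5$, and consider
\begin{gather*}
\xi_1^2=1,\qquad \xi_2^2-2\xi_1\xi_2=-1,\qquad \xi_3^2-\xi_2^2=-1,\\
2\xi_4^2-2\xi_1\xi_4-\xi_5^2-\xi_3\xi_5=0,\qquad \xi_5^2-\xi_4^2=-1 .
\end{gather*}
The left sides are positive at $[1,3,4,20,21]^T$, and $x_*=[1,1,0,1,0]^T$. The classes are $\{1\}$, $\{2\}$, $\{3\}$ and $\{4,5\}$. The second and the last are critical, and $\lambda_2=\lambda_3=1$. The only exit of $\{4,5\}$ supported in $S$ comes from the monomial $u_3^{1/2}u_5^{1/2}$, which involves the class itself. Thus $\lambda_5=\min\{1,(1+\lambda_5)/4\}$, so $\lambda_4=\lambda_5=1/3$. Since $5\in Z$, the error $\|x_k-x_*\|$ has exact order $k^{-1/6}$.
\end{example}

The last example has $b\ge0$.

\begin{example}
Apply the Jacobi iteration with $x_0=[2,1,1,2]^T$ to
$$
\xi_1^2=1,\qquad 2\xi_2^2-\xi_3^2=0,\qquad 2\xi_3^2-\xi_2\xi_3=0,\qquad \xi_4^2-\xi_1\xi_2=0 .
$$
Every iterate is positive, but $x_*=[1,0,0,0]^T$, so the rate theorems of \cite{G22} do not apply. The classes $\{1\}$, $\{2,3\}$ and $\{4\}$ have $\rho_C=0$, $1/2$ and $0$, and the only exit is $(4,\epsilon_2/2)$. Hence $r=[0,1/2,1/2,2^{-1/2}]^T$. By Theorem \ref{thmfast} and \eqref{etox}, $\|x_k-x_*\|^{1/k}\to2^{-1/4}$.
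\end{example}

\begin{remark}
Sublinear convergence does not arise for the minimal solution studied in \cite{G22}. This follows from a classical argument for concave operators (compare \cite{K64}). Let $\A$ be a $Z$-tensor, let $b\ge0$, and suppose that \eqref{Teq} has a nonnegative solution. For $x_0=0$, the vectors $z_k=x_k^{[d]}$ increase to $\bar z=x_{\min}^{[d]}$, where $x_{\min}$ is the minimal nonnegative solution \cite[Theorem 9]{G22}. Choose $N\ge1$ with $z_N\ge\bar z/2$. In the variable $z$, the map given by $N$ steps of \eqref{iter} is order preserving and concave. So $z_k\ge(1-\delta)\bar z$, with $0\le\delta\le1$, implies
$$
z_{k+N}\ge(1-\delta)\bar z+\delta z_N\ge(1-\delta/2)\bar z .
$$
The convergence is therefore linear.
\end{remark}

\section{Conclusion}
\label{sec4}

We have found the convergence rate of the decreasing splitting iterations of \cite{G22} for every nonsingular $M$-tensor equation of order $m\ge3$ that has a nonnegative solution. On the slow classes the error has the exact asymptotic form given by \eqref{eqlam} and \eqref{eqG}. On the fast classes it converges linearly, and \eqref{eqr} gives the exact factors when $x_0>x_*$. All classes are fast if $b\ge0$. The choice of splitting can change the constants and the linear factors, but not the sublinear exponents.

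These results are asymptotic. The constants, including the one in the bound $O(k^{-1/(m-1)^{n-2}})$, depend on the data. Like a test on the Jacobian, the test for critical classes uses the solution itself. When a critical class is present, linear convergence requires a method outside the family considered in Theorem \ref{thmG}.

\end{document}
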